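# Persistent observation breaks the thermodynamic-length law in stepwise feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformation divided into $N$ equilibrated steps normally dissipates work of order $1/N$. We determine what replaces this law when a fixed noisy detector is read in every step, each record is charged its mutual information, and any energy landscape may be used. On a finite state space, for a finite-output detector with positive and distinct response distributions, the minimum net work tends to a finite limit with correction $(2\bar d+o(1))/\ln N$. Here $\bar d$ is an average shortest-path distance built from the detector's relative entropies. If the target has a sufficiently deep unique ground state, then $\bar d>0$ and no finite number of cycles is optimal. For the same detectors, the largest attainable fraction of the Sagawa–Ueda bound falls short of one by $(2s_*^2+o(1))/\ln^2N$, where $s_*$ solves an explicit equation. On the line with additive Gaussian noise, crossing a fixed interval costs net work of order $N^{-1/3}$ when the end landscapes are also optimized. A harmonic trap of tuned stiffness is then optimal up to a constant factor.

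## I. INTRODUCTION

Slow driving is cheap. A system carried between two Hamiltonians by $N$ quenches, with equilibration after each, need only dissipate about $k_{\rm B}T\mathcal L^2/(2N)$, where $\mathcal L$ is the thermodynamic length [1,2]. Without feedback, the optimal steps have been characterized even for unrestricted landscapes [3,4].

Feedback adds a second entry to the balance. Measurements allow work to be extracted, up to the information acquired [5,6], while creating and resetting their records costs at least that much [7]. Optimized protocols have been studied mainly for two-state machines [8–10] and harmonic traps [11–13].

Mottes and Brenner [13] reduced feedback control under stepwise equilibration to a Bellman recursion and solved it for a translated harmonic trap. Take $k_{\rm B}T=1$, equilibrium variance $\sigma^2$, displacement $L$, and Gaussian detector noise of variance $\Delta^2$. Their minimum work, including the cost of the record, is

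$$
\frac{L^2}{2\sigma^2N}+\frac N2\left[\ln\frac1{1-\chi}-\chi\right]+\frac\chi2\sum_{j=1}^N\frac1j,\qquad \chi=\frac{\sigma^2}{\sigma^2+\Delta^2}. \tag{1}
$$

In this solution the transport term is the open-loop one and is independent of the detector. The total diverges with $N$, so a finite cycle count is optimal. The fraction of the information converted into work stays below one.

We ask how far these results can be improved when the landscape is arbitrary but the detector is still read and charged in every cycle. On finite state spaces, with noisy detectors that distinguish all states, the divergence disappears and the converted fraction tends to one. Both gains come logarithmically slowly, and we determine the leading corrections. On the line with Gaussian noise, we show that the cheapest crossing of a fixed interval improves on Eq. (1), with tuned stiffness, by at most a constant factor as $N\to\infty$. The Supplementary Information contains complete proofs.

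## II. NET WORK AND BELLMAN RECURSION

We set $k_{\rm B}T=1$ and identify a Hamiltonian with its equilibrium distribution. In cycle $n=0,\dots,N-1$, the microstate $x_n$ is drawn from $p_n$, and the detector returns $o_n\sim K_{x_n}$. The kernel $K$ does not depend on the landscape. The controller forms the posterior $q_n(x)\propto p_n(x)K_x(o_n)$ and quenches to any $p_{n+1}$, possibly using the whole record.

Let $D$ denote relative entropy and $K_p$ the law of the observation under $p$. A measurement acquires information $I(p)=\mathbb E_{x\sim p}D(K_x\|K_p)$, so the total charge is $\mathcal I=\sum_n\mathbb E I(p_n)$. The mean work $W$ satisfies

$$
W-\Delta F=\sum_n\mathbb E\ln\frac{p_n(x_n)}{p_{n+1}(x_n)},
$$

where $\Delta F$ is the mean change of equilibrium free energy. Adding $\mathcal I=\sum_n\mathbb E\ln[q_n(x_n)/p_n(x_n)]$ gives the *net work*

$$
\Sigma:=W-\Delta F+\mathcal I=\sum_{n=0}^{N-1}\mathbb E\,D(q_n\|p_{n+1}). \tag{2}
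$$

This is the quantity in Eq. (1). It expresses the known fact that quenching to the posterior is reversible [14,15].

The least net work needed to reach a target $p_*$ in $r$ cycles obeys the recursion of Ref. [13], with the information charge included:

$$
V_{r+1}=\mathsf BV_r,\qquad (\mathsf BV)(p)=\mathbb E\inf_{p'}\left[D(q\|p')+V(p')\right]. \tag{3}
$$

Here $q$ is the random posterior of $p$, and $V_0$ is zero at $p_*$ and infinite elsewhere.

## III. DISCRETE LANDSCAPES UNDER PARTIAL OBSERVATION

Throughout this section the state space $X$ is finite, with at least two states. The detector has finitely many outputs, every $K_x(o)$ is positive, and the distributions $K_x$ are distinct. The endpoints $p_0$ and $p_*$ have full support.

Give the directed edge $x\to y$ the length

$$
c_{xy}=D(K_y\|K_x),\qquad c_{\min}=\min_{x\ne y}c_{xy}.
$$

Let $d(x,Y)$ be the length of the shortest path from $x$ to a set $Y$.

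### A. Logarithmic transport cost

**Theorem 1.** *There are a number $\Sigma_\infty$, with $0<\Sigma_\infty\le\min_x\ln[1/p_*(x)]$, and a nonempty set $Y\subseteq X$, both depending only on $K$ and $p_*$, such that*

$$
\boxed{V_N(p_0)=\Sigma_\infty+\frac{2}{\ln N}\sum_xp_0(x)\,d(x,Y)+o\!\left(\frac1{\ln N}\right).} \tag{4}
$$

The set $Y$ consists of the states from which the final approach to the target is best begun. The second term is the cost of reaching them.

The mechanism is as follows. To move probability from $x$ to $y$, the controller grows a small population at $y$. Growing it quadratically over $T$ cycles costs about $2/T$ per unit of transferred probability. Meanwhile the detector amplifies this population by about $e^{c_{xy}}$ per cycle, along the records that carry most of it. Growth must finish before the amplified population reaches order one. Each attempt must also transfer probability of at least about $1/N$ to meet the deadline. Hence $T\simeq\ln N/c_{xy}$, and the cost is $2c_{xy}/\ln N$. Supplementary Section S2 constructs this protocol, and Sections S3 and S4 show that no other does better.

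Detours can pay. Consider a binary detector that clicks with probabilities $0.1$, $0.5$ and $0.9$ in three states. The direct edge between the outer states has length $0.8\ln9$. The route through the middle state is exactly half as long.

### B. Absence of a finite optimal number of cycles

For erasure-like targets, $Y$ is explicit.

**Theorem 2.** *Let $p_*\propto e^{-\lambda U}$, where $U$ has a unique minimizer $y$. If $\lambda$ is sufficiently large, given $K$, $U$ and $p_0$, then $Y=\{y\}$ and $V_N(p_0)>\Sigma_\infty$ for every $N$. In particular, no finite number of cycles is optimal.*

The finite optimum of the translated harmonic trap therefore does not extend to general landscapes.

As an example, reset an unbiased bit into a sufficiently deep well, using a symmetric detector with error probability $e\in(0,1/2)$. Then

$$
V_N-\Sigma_\infty\sim\frac{c}{\ln N},\qquad c=(1-2e)\ln\frac{1-e}{e}. \tag{5}
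$$

Without observation, doubling $N$ asymptotically halves the excess work. Under persistent observation, $N$ must be squared.

### C. Saturation of the information bound

The Sagawa–Ueda inequality reads $\Delta F-W\le\mathcal I$. Let

$$
r_N=\sup\frac{\Delta F-W}{\mathcal I}
$$

be the best saturation fraction among $N$-cycle protocols from $p_0$ to $p_*$. For $0\le s<\pi\sqrt{c_{\min}}$, define edge weights

$$
w_{xy}(s)=2s\sqrt{c_{xy}}\,\cot\frac{s}{\sqrt{c_{xy}}},\qquad w_{xy}(0)=2c_{xy}. \tag{6}
$$

The least total weight of a simple directed cycle decreases strictly and continuously from a positive value to $-\infty$. Let $s_*$ be its unique zero.

**Theorem 3.** *For any endpoints of full support,*

$$
\boxed{r_N=1-\frac{2s_*^2+o(1)}{\ln^2N}.} \tag{7}
$$

For the symmetric binary detector, $s_*=\pi\sqrt c/2$, so $1-r_N\sim\pi^2c/(2\ln^2N)$. Converting all but a small fraction $\epsilon$ of the information then takes $\exp[(\pi+o(1))\sqrt{c/(2\epsilon)}]$ cycles.

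## IV. TRANSPORT ON THE LINE UNDER GAUSSIAN OBSERVATION

We return to the detector of Eq. (1), $o=x+\xi$ with $\xi\sim\mathcal N(0,\Delta^2)$, and allow arbitrary equilibrium densities on $\mathbb R$. A protocol *crosses* $[0,L]$ if

$$
p_0(x>0)\le\tfrac1{10},\qquad \mathbb E\,p_N(x>L)\ge\tfrac9{10}.
$$

Let $\mathcal T_N(L)$ be the infimum of $\Sigma$ over all such protocols, including the choice of end landscapes. This isolates the cost of transport from the cost of restoring a prescribed shape.

**Theorem 4.** *For each $\epsilon\in(0,1)$ there is $\kappa_\epsilon>0$, depending only on $\epsilon$, such that*

$$
\boxed{\mathcal T_N(L)\ge\kappa_\epsilon\,(L/\Delta)^{4/3}N^{-1/3}\quad\text{whenever }(L/\Delta)^4\le N^{1-\epsilon}.} \tag{8}
$$

*For fixed $L/\Delta$ and $N\to\infty$, a translated harmonic trap achieves $\left(\tfrac34+o(1)\right)(L/\Delta)^{4/3}N^{-1/3}$.*

The upper bound follows from Eq. (1). Move the center from $-2\sigma$ to $L+2\sigma$, with $\sigma=(L\Delta^2/N)^{1/3}$. In units of $(L/\Delta)^{4/3}N^{-1/3}$, the three terms tend to $1/2$, $1/4$ and $0$.

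The lower bound, proved in Supplementary Section S6, covers multiple wells, heavy tails and arbitrary dependence on the record. Some restriction on $L$ is necessary. A controller can follow the posterior at no cost and, in the last quench, relocate nine tenths of the probability beyond $L$. This costs at most $\ln10$ at any distance.

## V. DISCUSSION

Once the record is charged and the landscape is free, the cost of transport depends on the detector. Isolated detector responses produce the logarithm in Eq. (4). The continuum of Gaussian responses permits arbitrarily short hops and produces the power law in Eq. (8).

The closest work is Ref. [13], whose model and accounting we adopt and which proposes anharmonic and discrete landscapes as a next step. Our results are consistent with its conclusions, which concern the translated harmonic family. References [3,4] allow arbitrary landscapes but no observations. Reference [8] treats erasure after one imperfect measurement, and Refs. [9,10] study repeated measurements on two-state machines. Granger et al. [15] confine a particle reversibly by repeated feedback, and Patrón Castro et al. [16] reach unit efficiency using an unobserved quasistatic stage. Equation (7) quantifies what is lost on a finite state space when no unobserved stage is available.

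Several ingredients have precedents elsewhere. The time $\ln N/c_{xy}$ is the optimal delay in quickest change detection [17]. A sine profile with a $\pi^2/\ln^2N$ correction appears in the theory of fronts with a cutoff [18]. The convexity argument in Section S1 follows a standard pattern for partially observed control [19].

The essential assumption is that the detector stays on. If it could be switched off, as in Ref. [12], the open-loop $1/N$ cost would again be available. We also assume complete relaxation and impose no bound on energy gaps. Natural next steps are to find $\Sigma_\infty$ and $Y$ explicitly for general targets, and to determine the best constant on the line.

---

# SUPPLEMENTARY INFORMATION

Sections S1–S5 use the state space, detector and target of Sec. III, together with the notation

$$
f=\frac1{\ln N},\qquad \mu=2s^2f^2,\qquad \rho(p)=1-\max_xp(x),\qquad B=\max_x\ln\frac1{p_*(x)}.
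$$

The parameter $s\in[0,\pi\sqrt{c_{\min}})$ is fixed. We extend the recursion to the closed simplex, including the point masses $\delta_x$. This is only a device: a finite-cost protocol that starts with full support keeps full support.

## S1. CONVEXITY OF THE VALUE FUNCTION

The infimum $V_r^\mu$ of $\Sigma-\mu\mathcal I$ satisfies $V_{r+1}^\mu=\mathsf BV_r^\mu-\mu I$, with $V_0^\mu=V_0$.

If $V$ is convex, so is $Q(q)=\inf_{p'}[D(q\|p')+V(p')]$, by joint convexity of $D$. Each summand of

$$
\mathsf BV(p)=\sum_oK_p(o)\,Q\!\left(\frac{p(\cdot)K_\cdot(o)}{K_p(o)}\right)
$$

is the perspective of $Q$ composed with a linear map, and is therefore convex. Since $I$ is concave, every $V_r^\mu$ is convex.

Write $v_x(r)=V_r^\mu(\delta_x)$. Waiting at a point mass is free, and $v_x(1)=-\ln p_*(x)$. Thus, for $r\ge1$,

$$
V_r^\mu(p)\le\sum_xp(x)v_x(r),\qquad v_x(r+1)\le v_x(r)\le B. \tag{S1}
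$$

## S2. TRANSFER PROTOCOL

**Lemma 1.** *Fix $\epsilon>0$ and put $\bar T=\lceil\ln N/c_{\min}\rceil$. For large $N$ and $x\ne y$, there is $\theta_{xy}\in[\ln^3N/(2N),1]$ such that, for all $r\ge1$,*

$$
v_x(r+\bar T)\le(1-\theta_{xy})v_x(r)+\theta_{xy}\left[v_y(r)+f\,(w_{xy}(s)+\epsilon)\right]. \tag{S2}
$$

**Construction.** Put $c=c_{xy}$ and $\omega=s/\sqrt c<\pi$, and fix a small $\eta>0$. Define

$$
\theta=\frac{\ln^3N}{N},\qquad T=\left\lfloor\frac{(1-\eta)\ln N}{c}\right\rfloor,\qquad g(t)=\frac{\sin\omega t}{\sin\omega},\qquad m_n=g(n/T)^2,
$$

with $g(t)=t$ if $s=0$.

Let $P_x^n$ and $P_y^n$ be the likelihoods of the first $n$ observations under independent sampling from $K_x$ and $K_y$. Put $\Lambda_n=P_y^n/P_x^n$. Let $Z_n=1$ if $\Lambda_j\le N^{1-\eta/2}$ for all $j\le n$, and $Z_n=0$ otherwise. Under sampling from $K_y$, the strong law gives $\max_{j\le T}\ln\Lambda_j=(c+o(1))T$. Hence $Z_T=1$ with probability $1-o(1)$ under that law.

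Define

$$
\alpha_n=P_x^n\Big[1-\theta\sum_{j=1}^nZ_j(m_j-m_{j-1})\Lambda_j\Big],\qquad
\beta_n=\theta P_y^n\sum_{j=1}^nZ_j(m_j-m_{j-1}).
$$

The first bracket is $1+o(1)$ uniformly, because $\theta Z_j\Lambda_j=o(1)$ and $m$ has bounded variation. The second sum equals one of the $m_j$, so it is nonnegative. The protocol is

$$
p_n=\frac{\alpha_n\delta_x+\beta_n\delta_y}{\alpha_n+\beta_n},\qquad n=0,\dots,T.
$$

An observation multiplies the two weights by $K_x(o)$ and $K_y(o)$. The next quench transfers weight $\theta Z_n(m_n-m_{n-1})P_y^n$ between them and preserves their sum. By induction, $\alpha_n+\beta_n$ is the actual probability of the record. Consequently,

$$
\theta_{xy}:=\mathbb E\,p_T(y)=\sum_{\text{records}}\beta_T=\theta(1+o(1)).
$$

**Net work.** Put $k(a,a')=a\ln(a/a')+a'-a$. A quench costs the sum of $k(\text{old weight},\text{new weight})$ over both states and all records.

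State $y$ contributes at most $\theta k(m_{n-1},m_n)$ in quench $n$. For $0\le a\le a'$, the inequality $\ln(1+t)\ge t-t^2/2$ gives $k(a^2,a'^2)\le2(a'-a)^2$. Where $g$ decreases, it is bounded away from zero, and the same bound holds with a factor $1+O(1/T)$.

For state $x$, use $k(a,a')\le(a-a')^2/[2\min(a,a')]$. Its contribution per record and quench is $O(\theta^2Z_n\Lambda_nP_y^n/T^2)$, which sums to $o(\theta/T)$. Therefore

$$
\Sigma\le\frac{2\theta}{T}\left[\int_0^1g'^2+o(1)\right].
$$

**Information.** When $Z_n=1$, we have $p_n(y)=o(1)$ uniformly, so

$$
I(p_n)\ge p_n(y)D(K_y\|K_{p_n})=p_n(y)(c-o(1)).
$$

Summing gives $\mathcal I\ge\theta Tc\,[\int_0^1g^2-o(1)]$. Hence

$$
\frac{\Sigma-\mu\mathcal I}{f\theta_{xy}}\le\frac{2c}{1-\eta}\int_0^1g'^2-2s^2(1-\eta)\int_0^1g^2+o(1).
$$

As $\eta\to0$, the main terms tend to $2c\int_0^1(g'^2-\omega^2g^2)=2c\,g(1)g'(1)=w_{xy}(s)$. Choose $\eta$ small, continue optimally from $p_T$, and apply Eq. (S1). Since $T\le\bar T$, this proves the lemma. ∎

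## S3. LOWER BOUND FOR ARBITRARY POLICIES

**Lemma 2.** *Suppose $\varphi(x)-\varphi(y)<w_{xy}(s)$ for all $x\ne y$. There are $b>1$ and $\kappa,C,N_0>0$, depending only on $K,s,\varphi$, with the following property. For $N\ge N_0$, every protocol of $n\le N$ cycles, with any start $p_0$ and any end, satisfies*

$$
\Sigma-\mu\mathcal I\ge f\left[\langle p_0,\varphi\rangle-\mathbb E\langle p_n,\varphi\rangle\right]+\kappa f^2\sum_{j<n}\mathbb E\rho(p_j)-Cf^2\mathbf 1_{\{\rho(p_0)>0\}}-N^{1-b}. \tag{S3}
$$

We construct an approximate subsolution of the Bellman recursion. Within this proof, subscripts on distributions denote components.

**Trial function.** For each edge, consider

$$
c_{xy}\gamma_{xy}'=\tfrac12\gamma_{xy}^2+2s^2c_{xy}+\delta,\qquad\gamma_{xy}(0)=\varphi(x)-\varphi(y). \tag{S4}
$$

For $\delta=0$, the solution starting at $w_{xy}(s)$ is $2s\sqrt{c_{xy}}\cot[s(1-t)/\sqrt{c_{xy}}]$, or $2c_{xy}/(1-t)$ if $s=0$. It blows up at $t=1$. The equation is autonomous, so a solution starting lower survives beyond $t=1$.

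We can therefore fix $\delta>0$ and $b>1$ such that all solutions of Eq. (S4) exist on $[0,b]$. Extend them to $[0,\infty)$ as smooth, nondecreasing, eventually constant functions. Put

$$
\Gamma_{xy}=\gamma_{xy}-\gamma_{xy}(0),\qquad h_{xy}(t)=t\,\Gamma_{xy}(f\ln(1/t)),\qquad h_{xy}(0)=0.
$$

Each $h_{xy}$ is $C^1$ on $[0,1]$, with

$$
0\le h_{xy}(t)\le Cf\,t\ln(1/t),\qquad h_{xy}'(t)=\Gamma_{xy}(f\ln(1/t))+O(f). \tag{S5}
$$

For a constant $A\ge1$ chosen below, define

$$
\Omega(p)=\sum_{z\ne y}p_zh_{zy}(p_y)+Af(1-|p|^2),\qquad \Phi(p)=f\left[\langle p,\varphi\rangle-\Omega(p)\right],
$$

where the sum runs over ordered pairs. Assume $Af\le1$. Until $A$ is chosen, all implied constants are independent of it.

Fix $p$ and a most likely state $x$. Write $\rho=1-p_x$ and $\ell_y=\ln(1/p_y)$, and omit terms with $p_y=0$. Positivity of $K$ bounds all ratios $q_y/p_y$ above and away from zero.

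**Quench.** For a posterior $q$, let $p'$ minimize $D(q\|p')+\Phi(p')$. A minimizer exists by lower semicontinuity, and its support contains that of $q$. On its support, the Lagrange condition is

$$
q_y/p_y'=\nu+\partial_y\Phi(p').
$$

Since $\nabla\Phi=O(f)$, multiplying by $p'_y$ and summing gives $\nu=1+O(f)$. Thus $p_y'=q_y(1+t_y)$ with $t_y=O(f)$, and

$$
D(q\|p')\ge\tfrac12(1-Cf)\sum_yq_yt_y^2.
$$

Along the segment from $q$ to $p'$, every component is within a constant factor of that of $p$. Equation (S5) then gives $\partial_x\Omega=O(\rho+Af)$ and, for $y\ne x$,

$$
\partial_y\Omega=\Gamma_{xy}(f\ell_y)+O(\rho+Af).
$$

By the mean value theorem,

$$
\Phi(p')-\Phi(q)=-f\sum_{y\ne x}q_yt_y\left[\gamma_{xy}(f\ell_y)+O(\rho+Af)\right].
$$

Completing the square in each $t_y$ and using $\mathbb Eq=p$, we obtain

$$
\mathsf B\Phi(p)\ge\mathbb E\Phi(q)-\frac{f^2}{2}\sum_{y\ne x}p_y\gamma_{xy}(f\ell_y)^2-Cf^2\rho(\rho+Af). \tag{S6}
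$$

**Observation.** Since $t\ln(1/t)\le\min(\sqrt t,1-t)$, Eq. (S5) implies

$$
\Omega(p)=\sum_{y\ne x}h_{xy}(p_y)+Af(1-|p|^2)+O(f\rho^{3/2}).
$$

The same expansion holds at $q$, with the same $x$ and $\rho$. Bayes' rule and Taylor's theorem give

$$
\begin{aligned}
\mathbb Eh_{xy}(q_y)&=p_y\sum_oK_y(o)\,\Gamma_{xy}\!\left(f\ell_y-f\ln\frac{K_y(o)}{K_p(o)}\right)\\
&=h_{xy}(p_y)-fp_y\left[c_{xy}\gamma_{xy}'(f\ell_y)+O(\rho+f)\right],
\end{aligned}
$$

where we used $D(K_y\|K_p)=c_{xy}+O(\rho)$.

Put $R(p)=\mathbb E|q|^2-|p|^2=\mathbb E|q-p|^2$. This continuous function vanishes only at point masses, because the $K_x$ are distinct. Also,

$$
I(p)=\sum_{y\ne x}p_yc_{xy}-D(K_p\|K_x)\le\sum_{y\ne x}p_yc_{xy}.
$$

**Combination.** These estimates and Eq. (S6) yield

$$
\frac{\mathsf B\Phi-\Phi-\mu I}{f^2}\ge\sum_{y\ne x}p_y\left[c_{xy}\gamma_{xy}'-\tfrac12\gamma_{xy}^2-2s^2c_{xy}\right](f\ell_y)+AR(p)-C\rho(\sqrt\rho+Af).
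$$

The bracket is bounded, and it equals $\delta$ whenever $p_y\ge N^{-b}$. The sum is therefore at least $\delta\rho-CN^{-b}$.

Choose $\rho_0>0$ with $C\sqrt{\rho_0}\le\delta/4$. Next choose $A$ so that $AR\ge C$ on the compact set $\{\rho\ge\rho_0\}$. Finally take $N$ large enough that $Af\le1$, $CAf\le\delta/4$ and $Cf^2\le1$. Then

$$
\mathsf B\Phi-\Phi-\mu I\ge\tfrac12\delta f^2\rho-N^{-b}.
$$

Sum this along the protocol. Since $0\le\Omega=O(f)$ and $\Omega$ vanishes at point masses, Eq. (S3) follows. ∎

## S4. MINIMUM NET WORK

We prove Theorems 1 and 2, taking $s=0$ throughout.

**Limit and upper bound.** Iterate Eq. (S2) for $\lfloor N/(2|X|\bar T)\rfloor$ rounds, using the monotonicity of $v_y$. Since $0\le v\le B$ and the product of the factors $1-\theta_{xy}$ is $o(f)$,

$$
v_x\big(r+\lfloor N/(2|X|)\rfloor\big)\le v_y(r)+(2c_{xy}+o(1))f
$$

uniformly in $r$. Letting $N\to\infty$ and then $r\to\infty$ shows that all $v_x(r)$ decrease to one limit $\Sigma_\infty\le\min_xv_x(1)$.

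The last cycle alone costs at least $\min_pV_1(p)$. This is positive, because $V_1(p)=I(p)+D(p\|p_*)$ is continuous and never zero. Hence $\Sigma_\infty>0$.

Put $u_x(r)=v_x(r)-\Sigma_\infty\ge0$. Chaining along a shortest path gives

$$
u_x(N)\le u_y(\lfloor N/2\rfloor)+(2d(x,y)+o(1))f. \tag{S7}
$$

**Cutting near the deadline.** Consider an $N$-cycle protocol with $\Sigma\le B+1$, and let $N_0<M\le N$. Apply Lemma 2 to its last $M-1$ cycles, with $\varphi=0$ and $M$ in place of $N$. It follows that, for some deterministic $r\in[1,M-1]$,

$$
\mathbb E\rho(p_{N-r})\le C(1+B)\frac{\ln^2M}{M}.
$$

Quenching from $\delta_x$ to $p$ costs $-\ln p(x)$. Therefore $v_x(M)\le v_x(r+1)\le-\ln p(x)+V_r(p)$. Taking $x$ most likely under $p$ gives

$$
V_r(p)\ge\sum_zp(z)v_z(M)-(B+|X|)\rho(p).
$$

Use this for the last $r$ cycles and Lemma 2 for the preceding ones. By Eq. (S1), protocols with $\Sigma\le B+1$ suffice to compute $V_N$. For every $\varphi$ allowed in Lemma 2 and every start $p_0$, we obtain

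$$
V_N(p_0)-\Sigma_\infty\ge f\langle p_0,\varphi\rangle+\min_z\left[u_z(M)-f\varphi(z)\right]-Cf^2\mathbf 1_{\{\rho(p_0)>0\}}-\epsilon_M. \tag{S8}
$$

Here $\epsilon_M=C(1+B)^2M^{-a}$ and $a=\min(b-1,1/2)$. The constants $C,a,N_0$ do not depend on the target.

**Two rates of convergence.** Choose common constants for the finitely many potentials $0$ and $c_{\min}\mathbf 1_{\{x\}}$. With the latter potential and $p_0=\delta_x$, Eq. (S8) gives

$$
u_x(N)\ge\min\{u_x(M),\,c_{\min}/\ln N\}-\epsilon_M.
$$

Fix $M_0>N_0$ beyond which $M^{-a}\le1/2$ and $M^{-a}\ln M$ decreases. Call $M\ge M_0$ *admissible* if $8\epsilon_M\le c_{\min}/\ln M$. Every integer larger than an admissible one is admissible.

For admissible $M$, put $M_j=M^{2^j}$ and $z_j=u_x(M_j)-2\epsilon_{M_j}$. Since $2\epsilon_{M_{j+1}}\le\epsilon_{M_j}$,

$$
z_{j+1}\ge\min\{z_j,\,c_{\min}/(4\ln M_j)\}.
$$

If $M_j\le N\le M_{j+1}$, then $u_x(N)\ge z_{j+1}$. Hence

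$$
u_x(N)\ge\min\left\{u_x(M)-2\epsilon_M,\ \frac{c_{\min}}{4\ln N}\right\}\qquad(N\ge M). \tag{S9}
$$

Let $Y$ be the set of states with $u_x(M)\le2\epsilon_M$ for every admissible $M$. On $Y$, we have $u_x(N)=O(N^{-a})$. Off $Y$, Eq. (S9) gives $u_x(N)\ge c_{\min}/(4\ln N)$ for all large $N$.

Now take $\varphi=0$ and a point-mass start in Eq. (S8), and let $N\to\infty$. This gives $\min_zu_z(M)\le\epsilon_M$ for all large $M$, so $Y$ is nonempty.

**Proof of Theorem 1.** Equations (S1) and (S7), with $y$ a nearest point of $Y$, give the upper bound in Eq. (4).

For the lower bound, fix a small $\eta>0$. The potential $\varphi=(2-\eta)d(\cdot,Y)$ is allowed in Lemma 2, by the triangle inequality. Use it in Eq. (S8) with $M=\lceil e^{\sqrt{\ln N}}\rceil$. The error terms are $o(f)$. The minimum is nonnegative for large $N$, since $\varphi=0$ on $Y$ and $u_z(M)/f\to\infty$ off $Y$. Letting $\eta\to0$ completes the proof. ∎

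**Proof of Theorem 2.** Here $B=O(\lambda)$, and $\Sigma_\infty\le-\ln p_*(y)$ is exponentially small in $\lambda$. Fix $x\ne y$, take $\lambda$ large enough that $p_*(x)\le p_0(x)/2$, and use $\varphi=c_{\min}\mathbf 1_{\{x\}}$. For all $N$ above a threshold independent of $\lambda$, Lemma 2 gives

$$
v_x(N)\ge\frac{c_{\min}}{3\ln N},\qquad V_n(p_0)\ge\frac{c_{\min}p_0(x)}{3\ln N}\quad(n\le N). \tag{S10}
$$

Take $M=\lceil\lambda^{3/a}\rceil$, so that $\epsilon_M=O(1/\lambda)$. For large $\lambda$, this $M$ is admissible and $u_x(M)-2\epsilon_M\ge c_{\min}/(4\ln M)$. Equation (S9) then gives $u_x(N)\ge c_{\min}/(4\ln N)$ for every $N\ge M$. Thus $x\notin Y$, and $Y=\{y\}$.

The second bound in Eq. (S10), with $N=\lceil e^\lambda\rceil$, gives $V_n(p_0)>\Sigma_\infty$ for all $n\le e^\lambda$.

For $N>e^\lambda$, use Eq. (S8) with $M'=\lceil e^{\sqrt{\ln N}}\rceil\ge M$. The minimum there is nonnegative, and $B=O(\ln N)$. Hence

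$$
V_N(p_0)-\Sigma_\infty\ge\frac{c_{\min}p_0(x)}{\ln N}-\frac{C}{\ln^2N}-C\ln^2\!N\;e^{-a\sqrt{\ln N}},
$$

which is positive when $\lambda$ is large. ∎

## S5. BEST SATURATION FRACTION

We prove Theorem 3. By Eq. (2), $1-r_N=\inf\Sigma/\mathcal I$.

**Subcritical parameter ($s<s_*$).** Every cycle has positive weight, and this remains true after subtracting a small constant from each edge. Let $\varphi(x)$ be the least reduced weight of a path from $x$ to a fixed state. Then $\varphi(x)-\varphi(y)<w_{xy}(s)$.

Lemma 2 gives $\mu\mathcal I\le\Sigma+o(1)$, uniformly over protocols. Since $\Sigma\ge\min_pV_1(p)>0$, it follows that $1-r_N\ge(2s^2-o(1))f^2$.

**Supercritical parameter ($s_*<s<\pi\sqrt{c_{\min}}$).** For small $\epsilon$, some cycle has mean weight $-\eta<0$ under $w_{xy}(s)+\epsilon$. Send each state on this cycle to its successor $y(x)$, and send every other state to a state on the cycle. We can then choose $\varphi$ so that

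$$
w_{x,y(x)}(s)+\epsilon+\varphi(y(x))-\varphi(x)=-\eta\qquad\text{for all }x.
$$

By Eq. (S2), $\max_x[v_x(r)-f\varphi(x)]$ decreases by at least $f\eta\ln^3N/(2N)$ whenever $r$ increases by $\bar T$. It starts below $B+o(1)$ at $r=1$. Over $\lfloor(N-1)/\bar T\rfloor$ rounds, it decreases by at least a constant multiple of $\ln N$.

Equation (S1) now gives $V_N^\mu(p_0)<0$ for large $N$. Some protocol therefore has $\Sigma<\mu\mathcal I$, so $1-r_N<2s^2f^2$. Letting $s\to s_*$ from both sides proves Eq. (7). ∎

## S6. LOWER BOUND ON THE LINE

We prove Eq. (8). Rescale so that $\Delta=1$, and put $\alpha=1/2-\epsilon/6\in(1/3,1/2)$. Constants in this section depend only on $\epsilon$.

**Progress functional.** For a density $p$, let $G_z=p(x>z)$ and $g_z=\min(G_z,1-G_z)$. With $h$ the binary entropy, define

$$
\Psi(p)=\int_0^L\left[G_z+h(G_z)\right]dz.
$$

Since $0.1+h(0.1)<0.5$, a crossing protocol satisfies $\mathbb E\Psi(p_N)-\Psi(p_0)\ge0.4L$.

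**Observation.** A measurement lowers $\Psi$, on average, by

$$
J(p):=\Psi(p)-\mathbb E\Psi(q)=\int_0^LI(\mathbf 1_{\{x>z\}};o)\,dz.
$$

Let $m$ be a median of $p$. The event $o>z$ has probability at least $1/2$ given any $x>z$, and at most $1/2$ given any $x\le z$. On the side of $z$ containing $m$, at least half the conditional mass lies at distance $|z-m|$ or more from $z$. The probabilities of $o>z$ given the two sides therefore differ by

$$
\tau\ge\tfrac12\Pr(0<\xi<|z-m|)\ge\tfrac16\min(|z-m|,1).
$$

Pinsker's inequality gives $I(\mathbf 1_{\{x>z\}};o)\ge2G_z(1-G_z)\tau^2$. Hence

$$
\int_0^Lg_z\min\{(z-m)^2,1\}\,dz\le36J(p). \tag{S11}
$$

Put $S(p)=\int_0^Lg_z^\alpha\,dz$. For $t>0$, the region $|z-m|\le t$ contributes at most $2t$. By Hölder's inequality and Eq. (S11), the region $t<|z-m|\le1$ contributes at most

$$
(36J)^\alpha\left(\int_{|v|>t}|v|^{-2\alpha/(1-\alpha)}dv\right)^{1-\alpha}=CJ^\alpha t^{1-3\alpha}.
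$$

The region $|z-m|>1$ contributes at most $L^{1-\alpha}(36J)^\alpha$. Taking $t=J^{1/3}$, or $t\to0$ if $J=0$, gives

$$
S(p)\le C\left[J(p)^{1/3}+L^{1-\alpha}J(p)^\alpha\right]. \tag{S12}
$$

**Quench.** Write $G=\sin^2\vartheta$, with $\vartheta\in[0,\pi/2]$. Then

$$
\frac{d}{d\vartheta}\left[G+h(G)\right]=\sin2\vartheta\,(1+2\ln\cot\vartheta).
$$

This function is Hölder continuous with exponent $2\alpha$, and its absolute value is at most $C\min(G,1-G)^\alpha$.

Consider a quench from $q$ to $p'$, of cost $D=D(q\|p')$. Data processing and the Bhattacharyya bound give, for every $z$,

$$
D\ge-2\ln\cos(\vartheta_z-\vartheta_z')\ge(\vartheta_z-\vartheta_z')^2.
$$

Expanding about $\vartheta_z'$ and integrating over $z$ yields

$$
\Psi(p')-\Psi(q)\le C\sqrt D\,S(p')+CL\,D^{1/2+\alpha}. \tag{S13}
$$

**Summation.** Put $\mathcal J=\sum_{n<N}\mathbb EJ(p_n)\le NL\ln2$. Sum Eq. (S13) over the protocol. Use Eq. (S12) for $p_1,\dots,p_{N-1}$, and use $S(p_N)\le L$ for the last quench. The Cauchy–Schwarz and Jensen inequalities give

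$$
0.4L+\mathcal J\le C\sqrt\Sigma\left[N^{1/6}\mathcal J^{1/3}+N^{\epsilon/6}L^{1-\alpha}\mathcal J^\alpha+L\right]+CLN^{\epsilon/6}\Sigma^{1/2+\alpha}.
$$

Suppose $\Sigma\le\kappa L^{4/3}N^{-1/3}$ with $\kappa\le1$. The hypothesis $L^4\le N^{1-\epsilon}$ then gives $\Sigma\le\kappa N^{-\epsilon/3}$. The right-hand side is therefore at most

$$
C\sqrt\kappa\left[L^{2/3}\mathcal J^{1/3}+L^{1-\alpha}\mathcal J^\alpha+L\right]\le3C\sqrt\kappa\,(L+\mathcal J).
$$

This is impossible when $3C\sqrt\kappa<0.4$, which proves Eq. (8). ∎
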